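# The Effective Number of Neighbors in Augmented Lagrangian Decomposition with Perturbed Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Diagonal Quadratic Approximation method minimizes an augmented Lagrangian by relaxed Jacobi steps. In the worst case its stepsize must be inversely proportional to the number of blocks that share a linking constraint. We study the method under independent Gaussian perturbations of the linear costs, assuming compact convex blocks, exact subproblem solutions and bounded prices. With high probability each block counts only with a weight proportional to the penalty parameter divided by the size of its perturbation. An additive term, nearly linear in the number of linking constraints, remains. With the resulting stepsize the method converges if the perturbed blocks are polyhedral. For arbitrary convex blocks it reaches an explicit error level at a linear rate. On a family of linear programs the stepsize bound is optimal up to a constant factor. For $L$ unit commodities in a fixed network, with a penalty of order $1/L$, the augmented Lagrangian is minimized to accuracy $O(\ln L/L)$ in $O(\ln^3L)$ iterations.

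**Keywords:** Decomposition, Augmented Lagrangians, Smoothed Analysis, Multicommodity Flows.

## 1. Introduction

When many blocks react to the same prices at the same time, their combined reaction may overshoot. Parallel decomposition methods guard against this by damping, and the damping grows with the number of blocks. This paper asks how much of it is needed when the blocks have different costs.

For $i=1,\dots,L$ let $X_i\subset R^{n_i}$ be nonempty, compact and convex, let $f_i$ be convex and continuous on $X_i$, and let $A_i$ be an $m\times n_i$ matrix. The problem is

$$\min\Big[F(x)=\sum_{i=1}^L\big(f_i(x_i)+\langle\xi_i,A_ix_i\rangle\big)\Big],\tag{1.1a}$$

$$Ax=\sum_{i=1}^LA_ix_i=b,\qquad x\in X=X_1\times\dots\times X_L.\tag{1.1b}$$

The vectors $\xi_i\sim\mathcal N(0,\sigma_i^2I_m)$ are independent and are drawn once, before the computation starts. We allow $\sigma_i=0$, and call block $i$ *perturbed* if $\sigma_i>0$. This model follows the smoothed analysis of Spielman and Teng [14].

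The Diagonal Quadratic Approximation method (DQA) is due to Mulvey and Ruszczyński [10]. Ruszczyński [12] analysed it through the *number of neighbors* $N$, where $N+1$ is the largest number of blocks in one linking constraint. He proved convergence for stepsizes $\tau<1/N$ and, under quadratic growth, a linear rate with ratio $1-\mathrm{const}/N^3$. He also singled out multicommodity flows with many commodities as a class on which the method is slow.

Later Jacobi schemes have a similar dependence on $N$ or $L$. Tappenden, Richtárik and Büke [15] reduced $N^3$ to $N+1$ by passing to the parallel coordinate descent method (PCDM), whose proximal weight grows with $N$. Growing proximal weights are also used in [4]. The method of [3, 7] takes $\tau<1/(N+1)$, and those of [6, 8] take steps of order $1/L$. For DQA itself such a restriction cannot be avoided in the worst case, even for linear programs and arbitrarily small penalties (see Lemma 3).

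We show that for the perturbed problem $N+1$ can be replaced, with high probability, by a number of order

$$1+\lambda+\frac{h}{\ln(e+h/\lambda)}.$$

Here $\lambda$ counts the blocks in a constraint with weights of order $\min\{1,\rho W_i/\sigma_i\}$, where $\rho$ is the penalty parameter and $W_i$ is the Gaussian width of $A_iX_i$. The number $h$ is $m$ times a logarithm. The replacement is exact when the perturbed blocks are polyhedral, and otherwise it holds up to a small additive error. One event covers all starting points, and all multipliers and right-hand sides for which the prices lie in a given bounded range.

Section 2 describes the method and collects the tools. In Section 3 we define and estimate the effective number of neighbors. Section 4 proves convergence and gives a matching lower bound. Section 5 derives a linear rate down to an explicit error level, without a growth assumption. It also gives linear programs on which DQA needs $O(\ln^3L)$ iterations to reach an accuracy for which PCDM needs more than $L/\ln^2L$. Section 6 treats linear programming and multicommodity flows.

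Several of our ideas have known sources. That only about $m$ blocks are undecided at a solution is the Shapley–Folkman phenomenon [2]. Ely and Sandholm [5] used heterogeneous preferences to smooth the aggregate best response of a continuum of players. The curvature of a Gaussian average of a support function is bounded through Gaussian widths in [1]. Our lower bound rests on the classical maximum-load calculation for balls and bins (see [11]). We know of no earlier result that turns such effects into a global stepsize bound for Jacobi decomposition with finitely many nonsmooth blocks.

We write $\|\cdot\|$ for the Euclidean norm and $\gamma$ for a standard Gaussian vector in $R^m$, independent of the $\xi_i$. The set of nonzero rows of $A_i$ is $J_i$, and

$$|w|_i=\Big(\sum_{r\in J_i}w_r^2\Big)^{1/2}.$$

Thus $\sum_i|w|_i^2\le(N+1)\|w\|^2$. We assume that $N\ge1$.

## 2. Preliminaries

For a multiplier $\pi\in R^m$ and a penalty $\rho>0$, the augmented Lagrangian is

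$$\Lambda(x)=F(x)+\langle\pi,b-Ax\rangle+\tfrac12\rho\|b-Ax\|^2.\tag{2.1}$$

The method of multipliers minimizes $\Lambda$ over $X$ and then adds $\rho(b-Ax)$ to $\pi$. DQA carries out the minimization with a stepsize $\tau\in(0,1]$.

**The DQA Method**

*Step 0.* Choose $\tilde x^0\in X$ and put $s=0$.

*Step 1.* For each $i$, let $x_i^s$ minimize $\Lambda$ over $x_i\in X_i$, with the other blocks fixed at $\tilde x_j^s$.

*Step 2.* Put $\tilde x^{s+1}=\tilde x^s+\tau(x^s-\tilde x^s)$, increase $s$ and return to Step 1.

The error is $g_s=\Lambda(\tilde x^s)-\min_X\Lambda$. We call $p(x)=\pi+\rho(b-Ax)$ the *price* at $x$. Fix a deterministic number $R>0$. The pair $(\pi,b)$ is *admissible* if $\|p(x)\|_\infty\le R$ on $X$. In that case

$$\rho\|A(x-x')\|_\infty\le2R\qquad\text{for all }x,x'\in X.\tag{2.2}$$

The profit of block $i$ at the price $c$ and its optimal value are

$$u_i(x_i,c)=\langle c,A_ix_i\rangle-f_i(x_i),\qquad\varphi_i(c)=\max_{x_i\in X_i}u_i(x_i,c).$$

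The function $\varphi_i$ is finite and convex, and depends only on the coordinates in $J_i$. Expanding the square in (2.1) gives

$$\Lambda(y)-\Lambda(x)=\sum_i\big[u_i(x_i,p(x)-\xi_i)-u_i(y_i,p(x)-\xi_i)\big]+\tfrac12\rho\|A(y-x)\|^2.\tag{2.3}$$

When we discuss a single iteration we omit $s$ and write

$$c_i=p(\tilde x)-\xi_i,\qquad d_i=A_i(x_i-\tilde x_i),\qquad H_i=u_i(x_i,c_i)-u_i(\tilde x_i,c_i),$$

with $D=\sum_id_i$ and $H=\sum_iH_i$. For a minimizer $\hat x$ of $\Lambda$ on $X$ we put $v_i=A_i(\tilde x_i-\hat x_i)$. The following facts about a proximal step are standard.

**Proposition 1.** *The point $x_i$ maximizes $u_i(\cdot,c_i-\rho d_i)$ over $X_i$, and*

$$H_i\ge\rho\|d_i\|^2,\tag{2.4}$$

$$\Lambda(\tilde x+\tau(x-\tilde x))-\Lambda(\tilde x)\le-\tau H+\tfrac12\tau^2\rho\|D\|^2,\tag{2.5}$$

$$g\le H-\rho\sum_i\langle d_i,v_i+d_i\rangle.\tag{2.6}$$

*Proof.* By (2.3), $x_i$ maximizes $u_i(y_i,c_i)-\frac12\rho\|A_i(y_i-\tilde x_i)\|^2$ over $y_i\in X_i$. Linearizing the quadratic term at $x_i$ gives the first assertion, that is,

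$$u_i(y_i,c_i)\le u_i(x_i,c_i)+\rho\langle d_i,A_i(y_i-x_i)\rangle\qquad(y_i\in X_i).$$

The choice $y_i=\tilde x_i$ gives (2.4). The choice $y_i=\hat x_i$ gives (2.6), since $g\le\sum_i[u_i(\hat x_i,c_i)-u_i(\tilde x_i,c_i)]$ by (2.3). Finally, (2.5) follows from (2.3) and the concavity of $u_i(\cdot,c_i)$. ∎

For $\lambda,h>0$ define

$$\Psi(\lambda,h)=\lambda+\frac h{\ln(e+h/\lambda)}.$$

This function increases in both arguments and is homogeneous of degree one.

**Proposition 2.** *If $Z_i\in[0,1]$ are independent and $\sum_i\mathbb EZ_i\le\lambda$, then $\mathbb P\{\sum_iZ_i\ge5\Psi(\lambda,h)\}\le e^{-2h}$.*

*Proof.* Chernoff's inequality bounds the probability by $(e\lambda/k)^k$, where $k=5\Psi(\lambda,h)$. Put $y=h/\lambda$. Since $5/e\ge\sqrt e$ and $\ln t\le\sqrt t$,

$$\frac k{e\lambda}\ge\sqrt e+\frac y{\sqrt{e+y}}\ge\sqrt{e+y}.$$

Also $k\ge5h/\ln(e+y)$. Hence $k\ln(k/(e\lambda))\ge5h/2$. ∎

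## 3. The effective number of neighbors

We measure how undecided block $i$ is near the price $c$ by the largest second difference of $\varphi_i$ in a ball:

$$\Omega_i(c,t)=\max_{\|y\|,\|y'\|\le t}\Big[\varphi_i(c+y)+\varphi_i(c+y')-2\varphi_i\Big(c+\frac{y+y'}2\Big)\Big].$$

This quantity is nonnegative and nondecreasing in $t$. By inclusion of balls,

$$\Omega_i(c,t)\le\Omega_i(c',t+|c-c'|_i).\tag{3.1}$$

The penalty limits the reaction of even an undecided block, so we truncate:

$$\Theta_i(c,t)=\min\Big\{\frac{t^2}{4\rho},\ \Omega_i(c,t)\Big\}.$$

A number $K\ge2$ is a *neighbor bound with defect* $\epsilon\ge0$ if

$$\sum_i\Theta_i(p-\xi_i,|w|_i)\le\frac{K\|w\|^2}{4\rho}+\epsilon\qquad\text{whenever }\|p\|_\infty\le R,\ \|w\|_\infty\le4R.\tag{3.2}$$

The condition does not involve $\pi$, $b$ or the iterates. It always holds with $K=N+1$ and $\epsilon=0$.

To obtain a smaller $K$, introduce

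$$W_i=\mathbb E\max_{x_i\in X_i}\langle\gamma,A_ix_i\rangle,\qquad\omega_i=\min\Big\{1,\frac{100\rho W_i}{\sigma_i}\Big\},\qquad\lambda=\max_r\sum_{i:\,r\in J_i}\omega_i,\tag{3.3}$$

with $\omega_i=1$ if $\sigma_i=0$. We exclude the trivial case $\lambda=0$. No numerical constant in this paper has been optimized.

The first step is to estimate $\Omega_i$ at a fixed price.

**Lemma 1.** *If $\sigma_i>0$, then $\mathbb E\,\Omega_i(p-\xi_i,t)\le4W_it^2/\sigma_i$ for all $p$ and all $t\ge0$.*

*Proof.* Fix $c$ and $z\in\partial\varphi_i(c)$, and let $\psi(y)=\varphi_i(c+y)-\varphi_i(c)-\langle z,y\rangle$. This function is convex and nonnegative, and $\psi(0)=0$. Affine terms do not affect second differences, so $\Omega_i(c,t)\le2\max_{\|y\|\le t}\psi(y)$.

Let $0<\|y\|\le t$. The event $\langle\gamma,y\rangle>0$ has probability $1/2$. The conditional mean of $\sqrt2t\gamma$ on this event is $\theta y$ with $\theta\ge1$, because $\mathbb E|\gamma_1|>1/\sqrt2$. By Jensen's inequality,

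$$\psi(y)\le\psi(\theta y)\le2\,\mathbb E\psi(\sqrt2t\gamma).$$

Consequently

$$\Omega_i(c,t)\le4\,\mathbb E\big[\varphi_i(c+\sqrt2t\gamma)-\varphi_i(c)\big].$$

Now put $c=p-\xi_i$ and average over $\xi_i$. With $\sigma'=(\sigma_i^2+2t^2)^{1/2}$ we get

$$\mathbb E\,\Omega_i(p-\xi_i,t)\le4\,\mathbb E\big[\varphi_i(p+\sigma'\gamma)-\varphi_i(p+\sigma_i\gamma)\big]\le4(\sigma'-\sigma_i)W_i.$$

The last inequality follows from the definition of $\varphi_i$ as a maximum. It remains to note that $\sigma'-\sigma_i\le t^2/\sigma_i$. ∎

Call block $i$ *$\delta$-polyhedral* if $\varphi_i$ is a maximum of finitely many affine functions whose gradients are at mutual distance at least $\delta>0$. For instance, $\delta=1$ will do if $f_i$ is linear, $A_i$ is integral and $X_i$ is an integral polytope.

**Theorem 1.** *Let $0<\beta<1$ and $0<\eta\le R$, and put*

$$h=m\ln\frac{5\sqrt mR}\eta+\ln\frac1\beta,\qquad K=2+20\Psi(\lambda,h).\tag{3.4}$$

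*With probability at least $1-\beta$:*

*(a) $K$ is a neighbor bound with defect $K\eta^2/(4\rho)$;*

*(b) if all perturbed blocks are $\delta$-polyhedral and $\eta\le4\rho\delta$, then $K$ is a neighbor bound with defect $0$.*

*Proof.* Let $\bar\Theta_i(c,t)=\min\{t^2/(4\rho),\Omega_i(c,2t)\}$ for perturbed blocks, and $\bar\Theta_i(c,t)=t^2/(4\rho)$ for the others. Then $\Theta_i\le\bar\Theta_i$. We first show that, with probability at least $1-\beta$,

$$\sum_i\bar\Theta_i(p-\xi_i,|w|_i)\le\frac{K\|w\|^2}{4\rho}\qquad\text{if }\|p\|_\infty\le R,\ \|w\|_\infty\le4R,\ \|w\|\ge\eta.\tag{3.5}$$

Put $\nu=\eta/\sqrt m$. Round each $p_r$ to the nearest multiple $p_r'$ of $\nu$, and let $w_r'=\nu(\lfloor|w_r|/\nu\rfloor+1)$. At most $(5R/\nu)^{2m}$ pairs $(p',w')$ arise. They satisfy

$$|w|_i\le|w'|_i,\qquad|p-p'|_i\le\tfrac12|w'|_i,\qquad\|w'\|\le\|w\|+\eta\le2\|w\|.$$

By (3.1), the $i$th term in (3.5) is at most

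$$Y_i=\min\Big\{\frac{|w'|_i^2}{4\rho},\ \Omega_i\big(p'-\xi_i,\tfrac52|w'|_i\big)\Big\},$$

where the second entry is omitted if $\sigma_i=0$. Lemma 1 gives $\mathbb EY_i\le\omega_i|w'|_i^2/(4\rho)$.

For a fixed pair $(p',w')$, the variables $Z_i=4\rho Y_i/\|w'\|^2$ are independent and lie in $[0,1]$. Their means add up to at most $\lambda$, by (3.3). Proposition 2 and the union bound show that $\sum_iZ_i\le5\Psi(\lambda,h)$ for all pairs, except with probability at most $(5R/\nu)^{2m}e^{-2h}=\beta^2$. This proves (3.5).

It remains to treat $0<\|w\|<\eta$. Put $\bar w=\eta w/\|w\|$. Since $\Theta_i(c,t)$ is nondecreasing in $t$, (3.5) at $\bar w$ yields (a).

For (b) we use the following property of a $\delta$-polyhedral block:

$$\Omega_i(c,t)>0\quad\Longrightarrow\quad\Omega_i(c,2t)\ge\delta t.\tag{3.6}$$

Indeed, let $l$ be an affine piece of $\varphi_i$ that is active at $c$. If $\Omega_i(c,t)>0$, another piece $l'$ exceeds $l$ at some $c+y$ with $\|y\|\le t$. Let $y'$ be obtained by moving $y$ a distance $t$ in the direction $\nabla l'-\nabla l$. The nonnegative function $\varphi_i-l$ vanishes at $c$ and is at least $\delta t$ at $c+y'$. The second difference with endpoints $c\pm y'$ therefore gives (3.6).

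Now $|\bar w|_i\le\eta\le4\rho\delta$. If $\Theta_i(c,|w|_i)>0$, then $\bar\Theta_i(c,|\bar w|_i)=|\bar w|_i^2/(4\rho)$. This follows from (3.6) for perturbed blocks and holds by definition for the others. In every case, then,

$$\Theta_i(c,|w|_i)\le\frac{\|w\|^2}{\eta^2}\,\bar\Theta_i(c,|\bar w|_i).$$

Summing with $c=p-\xi_i$ and using (3.5) at $\bar w$ proves (b). ∎

## 4. Convergence

The next lemma connects (3.2) with the method. Its first inequality depends on the current point $\tilde x_i$ only through the price. This is why a grid in $R^{2m}$ was sufficient in Theorem 1, although the iterates have far more coordinates and depend on the perturbation.

**Lemma 2.** *For every $w\in R^m$,*

$$\langle w,d_i\rangle-H_i\le\Theta_i(c_i,|w|_i).\tag{4.1}$$

*If $(\pi,b)$ is admissible and $K$ is a neighbor bound with defect $\epsilon$, then*

$$\rho\|D\|^2\le K(H+\epsilon).\tag{4.2}$$

*Proof.* In (4.1) we may assume that $w$ is supported on $J_i$ and that the left side is positive. By (2.4),

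$$0<\langle w,d_i\rangle-H_i\le\langle w,d_i\rangle-\rho\|d_i\|^2=\frac{\|w\|^2-\|w-2\rho d_i\|^2}{4\rho}.$$

Thus the left side of (4.1) is at most $\|w\|^2/(4\rho)$, and $\|w-2\rho d_i\|<\|w\|$.

The left side of (4.1) also equals $u_i(\tilde x_i,c_i-w)-u_i(x_i,c_i-w)$. Since $u_i$ is affine in the price, Proposition 1 gives

$$u_i(x_i,c_i-w)+u_i(x_i,c_i+w-2\rho d_i)=2\varphi_i(c_i-\rho d_i).$$

Using $u_i\le\varphi_i$ twice, we obtain

$$\langle w,d_i\rangle-H_i\le\varphi_i(c_i-w)+\varphi_i(c_i+w-2\rho d_i)-2\varphi_i(c_i-\rho d_i)\le\Omega_i(c_i,\|w\|).$$

This proves (4.1).

Now take $w=2\rho D/K$, which satisfies $\|w\|_\infty\le2R$ by (2.2). Summing (4.1) and applying (3.2) gives $2\rho\|D\|^2/K-H\le\rho\|D\|^2/K+\epsilon$, which is (4.2). ∎

Combining (2.5) and (4.2), we have at every iteration

$$g_{s+1}\le g_s-\tau H^s+\tfrac12\tau^2K(H^s+\epsilon).\tag{4.3}$$

Convergence now follows by a standard quasi-Fejér argument (cf. [13]).

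**Theorem 2.** *Let $(\pi,b)$ be admissible, let $K$ be a neighbor bound with defect $0$, and let $0<\tau<2/K$. Then, from every starting point:*

*(a) for every minimizer $\hat x$ of $\Lambda$,*

$$g_s\le\frac1{\tau(s+1)}\Big(\frac\rho2\sum_i\|A_i(\tilde x_i^0-\hat x_i)\|^2+\frac{g_0}{1-\tau K/2}\Big);$$

*(b) there is a minimizer $\hat x$ such that $A_i\tilde x_i^s\to A_i\hat x_i$ for all $i$.*

*Proof.* By (4.3), $g_s$ is nonincreasing and $\tau\sum_sH^s\le g_0/(1-\tau K/2)$. Let $V_s=\frac12\rho\sum_i\|v_i^s\|^2$. Since $v_i^{s+1}=v_i^s+\tau d_i^s$ and $\tau\le1$, inequality (2.6) gives

$$V_{s+1}-V_s\le\tau\rho\sum_i\langle d_i^s,v_i^s+d_i^s\rangle\le\tau(H^s-g_s).$$

Summation proves (a). The same inequality shows that $V_s$ converges for every minimizer $\hat x$. By (a) and compactness, we may choose $\hat x$ to be an accumulation point of $\{\tilde x^s\}$. The limit of $V_s$ is then zero. ∎

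To test the bound $\tau<2/K$, consider the following linear programs. Divide the blocks into $m$ groups of $n=L/m$ blocks each, and let $X_i=[0,1]$, $f_i=0$ and $\sigma_i=\sigma$. For $i$ in group $r$, let $A_i$ be the column $a_r$, where

$$a_1=\mathbf e_1,\qquad a_r=(\mathbf e_1+\mathbf e_r)/\sqrt2\quad(r=2,\dots,m),\tag{4.4}$$

and $\mathbf e_r$ are the coordinate vectors. The columns have unit length, and their inner products are at least $1/2$. The costs $\zeta_i=\langle\xi_i,A_i\rangle$ are independent with distribution $\mathcal N(0,\sigma^2)$, and $N=L-1$. We take $R=3\sigma+\rho L$. If $[\,\cdot\,]$ denotes projection onto $[0,1]$, Step 1 reads

$$x_i=\big[\tilde x_i+(\langle A_i,p(\tilde x)\rangle-\zeta_i)/\rho\big].\tag{4.5}$$

**Lemma 3.** *In the family (4.4), let $t_1,\dots,t_m\in[-\sigma,\sigma]$. Let $J$ be a set of blocks such that $|\zeta_i-t_r|\le\rho$ whenever $i\in J$ lies in group $r$. If $\tau|J|\ge16$, then for every $b$ there are an admissible $(\pi,b)$ and a starting point for which DQA alternates between two non-optimal points.*

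*Proof.* Put $\theta=1-\tau$. Let $\mathcal C$ be the compact convex set of pairs $(x^+,x^-)\in X\times X$ with $x^+\ge x^-$ and with $x_i^+=1$, $x_i^-=0$ for $i\in J$. For such a pair define

$$y^\pm=\frac{x^\pm+\theta x^\mp}{1+\theta},\qquad z_i=\tfrac12\langle A_i,A(y^+-y^-)\rangle.$$

Then $y^\pm=\theta y^\mp+\tau x^\pm$ and $y^+-y^-=\tau(x^+-x^-)/(1+\theta)\ge0$. The inner products of the columns give

$$z_i\ge\tfrac12(y_i^+-y_i^-),\qquad z_i\ge\tau|J|/8\ge2.$$

Map $(x^+,x^-)$ to the pair with coordinates

$$\big[y_i^\mp\pm z_i+(t_r-\zeta_i)/\rho\big],\qquad i\text{ in group }r.$$

The first bound on $z_i$ preserves the order of the pair. The second preserves the prescribed values on $J$. The map is continuous, so it has a fixed point in $\mathcal C$ by Brouwer's theorem.

Choose $\bar p$ with $\langle a_r,\bar p\rangle=t_r$ for all $r$; then $\|\bar p\|_\infty\le3\sigma$. For the fixed point, choose $\pi$ so that $p((y^++y^-)/2)=\bar p$. The pair $(\pi,b)$ is admissible. By (4.5), Step 1 returns $x^\pm$ at $y^\mp$, so DQA alternates between the distinct points $y^-$ and $y^+$. Neither is optimal, because a minimizer of $\Lambda$ is left unchanged by (4.5). ∎

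For $\sigma=0$ we can put all blocks in $J$. The method can then cycle for every $\tau\ge16/L$, whatever the value of $\rho$. For $\sigma\ge\rho$ the critical stepsize is as follows.

**Theorem 3.** *In the family (4.4), let $m\le\sqrt L$ and $M=\sigma/\rho\ge1$, and put*

$$K^*=\Psi\big(L/M,\ m\ln(LM)\big).$$

*There are absolute constants $C_0,C_1>0$ such that the following holds with probability tending to one as $L\to\infty$, uniformly in $m$, $\rho$ and $\sigma$:*

*(a) if $\tau\le C_0/K^*$, DQA converges for all admissible $(\pi,b)$ and all starting points;*

*(b) if $C_1/K^*\le\tau\le1$, it cycles for some admissible $(\pi,b)$ and some starting point.*

*Proof.* Apply Theorem 1(b) with $\delta=1$, $\eta=\rho$ and $\beta=1/L$. Since $W_i\le0.4$, we have $\lambda\le40L/M$. For large $L$ we also have $h\le3m\ln(LM)$, so $K\le2+800K^*$. Moreover $K^*\ge m/2$, because the logarithm in its denominator is at most $2\ln(LM)$. Theorem 2 now gives (a).

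For (b), write

$$\mu=n/M,\qquad\ell=\ln(LM),\qquad y=\frac\ell{\ln(e+\ell/\mu)},$$

so that $K^*=m(\mu+y)$. Split $[-\sigma,\sigma]$ into $\lceil M\rceil$ equal intervals. Each has length at most $2\rho$, and contains a given $\zeta_i$ with a probability $q\in[0.24/M,\,0.8/M]$.

We show that, in every group, some interval contains at least $(\mu+y)/132$ of the costs. Taking the midpoints of these intervals as the $t_r$ then gives $|J|\ge K^*/132$, and Lemma 3 applies with $C_1=2112$.

*Case 1: $y\le32\max\{\mu,1\}$.* We have $\mathbb P\{|\zeta_i|\le\sigma\}>0.68$ and $n\ge\sqrt L\ge m$. By Chernoff's inequality, with probability tending to one, at least half of every group lies in $[-\sigma,\sigma]$. Some interval then contains at least $\max\{\mu,1\}/4\ge(\mu+y)/132$ costs of the group.

*Case 2: $y>32\max\{\mu,1\}$.* Since $y\le\ell$, we have $\mu<\ell/32$. From $L\le n^2$ and $n\le\ell M$ we get $\ell\le3\ln M+2\ln\ell$. Thus $M\ge e^{\ell/4}$ for large $L$, and in particular $q\le1/2$.

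Put $k=\lfloor y/16\rfloor$, so that $k\ge(\mu+y)/64$ and $5k\le\ell$. The inequality $\ell\le3\ln n+\ln(1/\mu)$ gives $y\le3\ln n+1$, so $k\le n$. A given interval receives exactly $k$ costs of a given group with probability at least

$$\Big(\frac{nq}k\Big)^k(1-q)^n\ge\exp\Big(-k\ln\frac{5k}\mu-2\mu\Big)\ge e^{-\ell/8}.$$

Mallows' inequality [9] states that multinomial counts $T_j$ satisfy $\mathbb P\{T_j\le k_j\text{ for all }j\}\le\prod_j\mathbb P\{T_j\le k_j\}$. The probability that every interval receives fewer than $k$ costs is therefore at most

$$\exp(-Me^{-\ell/8})\le\exp(-L^{1/8}).$$

A union bound over the groups finishes the argument. ∎

The assumption that the blocks are polyhedral cannot simply be dropped from Theorem 1(b).

**Example 1.** Let $m=1$, $L\ge4$, $A_i=1$ and $X_i=[0,1]$. Take an open dense set $U\subset R^1$ of measure $\rho$ with $\int_U|t|\,dt<\infty$. Let every $f_i$ be the conjugate of

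$$\varphi(c)=\rho^{-1}\int_U(c-t)_+\,dt.$$

Then $f_i$ is convex and continuous on $[0,1]$, and $\varphi_i=\varphi$.

For any perturbation, the set $\bigcap_i(U+\xi_i)$ is dense. Pick $\hat p$ in it with $|\hat p|\le1$, put $\hat x_i=\varphi'(\hat p-\xi_i)$, and choose $\pi$ so that $p(\hat x)=\hat p$. Near $\hat x_i$ we have $f_i''=\rho$, so for $\tilde x$ near $\hat x$ Step 1 gives

$$x_i-\hat x_i=-\tfrac12\sum_{j\ne i}(\tilde x_j-\hat x_j).$$

For $\tau=4/(L+1)$ and small $t>0$, the points $\hat x\pm t(1,\dots,1)$ form a cycle. By Theorem 2, if $R\ge1+\rho L$, every neighbor bound with defect $0$ is at least $(L+1)/2$.

## 5. Speed of convergence

The linear rate in [12] depends on a quadratic growth constant, which may itself deteriorate with $L$. We show that (3.2) supplies the necessary growth above an explicit error level.

One block, say the first, may be large; in applications it holds the slack variables. Put

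$$\Delta=\max_{i\ge2}\ \max_{x_i,x_i'\in X_i}\|A_i(x_i-x_i')\|_\infty,\qquad B=K(m\rho\Delta^2+20\epsilon).\tag{5.1}$$

**Lemma 4.** *Let $(\pi,b)$ be admissible and let $K$ be a neighbor bound with defect $\epsilon$. If $g\ge B$, then $\rho\sum_i\|v_i\|^2\le9Kg$.*

*Proof.* Let $\hat c_i=p(\hat x)-\xi_i$. By optimality, $\hat x_i$ maximizes $u_i(\cdot,\hat c_i)$. Put $G_i=\varphi_i(\hat c_i)-u_i(\tilde x_i,\hat c_i)\ge0$. Identity (2.3) becomes

$$g=\sum_iG_i+\tfrac12\rho\Big\|\sum_iv_i\Big\|^2.\tag{5.2}$$

For every $w$,

$$\langle w,v_i\rangle-G_i=u_i(\tilde x_i,\hat c_i+w)+u_i(\hat x_i,\hat c_i-w)-2\varphi_i(\hat c_i)\le\Omega_i(\hat c_i,|w|_i).$$

We also have $\langle w,v_i\rangle-\rho\|v_i\|^2\le|w|_i^2/(4\rho)$. Therefore

$$\langle w,v_i\rangle-G_i-\rho\|v_i\|^2\le\Theta_i(\hat c_i,|w|_i).\tag{5.3}$$

We use (5.3) twice. First take $w=2\rho v_i$ for each $i\ge2$. The vector $w^0=2\rho\Delta(1,\dots,1)$ satisfies $|w^0|_i\ge2\rho\|v_i\|$, so

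$$\rho\|v_i\|^2\le G_i+\Theta_i(\hat c_i,|w^0|_i).$$

By (2.2), $\|w^0\|_\infty\le4R$. Summing and applying (3.2) gives

$$\rho\sum_{i\ge2}\|v_i\|^2\le g+Km\rho\Delta^2+\epsilon\le2g-\epsilon.\tag{5.4}$$

Next let $v=\sum_{i\ge2}v_i$ and take $w=2\rho v/K$ in (5.3). Again (2.2) allows us to use (3.2). Summation over $i\ge2$ yields

$$\rho\|v\|^2\le K\Big(g+\rho\sum_{i\ge2}\|v_i\|^2+\epsilon\Big)\le3Kg.$$

Since $v_1=\sum_iv_i-v$, identity (5.2) now implies $\rho\|v_1\|^2\le4g+6Kg$. Adding (5.4), we obtain the bound $(6K+6)g\le9Kg$. ∎

**Theorem 4.** *Let $(\pi,b)$ be admissible, let $K$ be a neighbor bound with defect $\epsilon$, and let $0<\tau\le1/K$. Then, for every starting point and all $s$,*

$$g_s\le\max\Big\{\Big(1-\frac\tau{40K}\Big)^sg_0,\ B+\epsilon\Big\}.\tag{5.5}$$

*Proof.* By (4.3), $g_{s+1}\le g_s-\frac12\tau(H^s-\epsilon)$. If $g_s<B$, this gives $g_{s+1}\le B+\epsilon$.

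If $g=g_s\ge B$, then (2.6), (2.4) and Lemma 4 yield

$$g\le H+\sqrt{9KgH}\le H+\tfrac12g+\tfrac92KH.$$

Hence $H\ge g/(10K)$. Also $\epsilon\le g/(20K)$ by (5.1). Thus $g_{s+1}\le(1-\tau/(40K))g_s$, and (5.5) follows by induction. ∎

Theorems 1(a) and 4 apply to arbitrary compact convex blocks. With probability at least $1-\beta$, the stepsize $1/K$ brings the error down to $B+\epsilon$ within $\lceil40K^2\ln(g_0/B)\rceil$ iterations whenever $g_0>B$. The defect can be made small at logarithmic cost in $K$.

**Remark.** It is not necessary to know $K$. As in the short-step rule for conditional gradient methods, one can take

$$\tau=\min\big\{1,\ H/(\rho\|D\|^2)\big\}$$

at each iteration, with $\tau=1$ if $D=0$. This choice minimizes the right side of (2.5). Hence (5.5), with $1/K$ in place of $\tau$, holds for all valid pairs $(K,\epsilon)$ at once.

The worst-case estimates in [15] favor PCDM over DQA. After perturbation, DQA with the longer step can be far faster.

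**Example 2.** Take the family (4.4) with $m=1$, $\rho=\sigma/L$ and $\pi=0$. Let $b$ be the number of negative costs $\zeta_i$, and start from $0$. The minimizer has $\hat x_i=1$ if $\zeta_i<0$ and $\hat x_i=0$ otherwise, and

$$\Lambda(x)-\Lambda(\hat x)\ge\sum_i|\zeta_i|\,|x_i-\hat x_i|.\tag{5.6}$$

The following statements hold with probability tending to one as $L\to\infty$.

Theorem 1(b) with $R=\sigma$, $\eta=\rho$ and $\beta=1/L$ gives $K=O(\ln L)$. Since $g_0=O(\sigma L)$, DQA with $\tau=1/K$ reaches the error $B=K\sigma/L$ in $O(\ln^3L)$ iterations.

With a worst-case stepsize $\tau\le2/L$, all coordinates stay at most $1/2$ for $L/4$ iterations. By (5.6), the error remains of order $\sigma L$ during that time.

Fully parallel PCDM [15, Algorithm 6] has proximal weight $\rho L=\sigma$ here, and takes the form

$$x_i^{s+1}=\big[x_i^s+(p(x^s)-\zeta_i)/\sigma\big].$$

By induction, $|x_i^s-x_j^s|\le s|\zeta_i-\zeta_j|/\sigma$. Let $\kappa=\sigma/(8s)$. Each of the intervals $[-2\kappa,-\kappa]$ and $[\kappa,2\kappa]$ has probability at least $0.047/s$. By Chernoff's inequality, each contains at least $L/(50s)$ costs, simultaneously for all $1\le s\le L/\ln^2L$.

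Pair costs from the first interval with costs from the second. In each pair $|x_i^s-x_j^s|\le1/2$, so the pair contributes at least $\kappa/2$ to (5.6). For all these $s$ and large $L$, the error of PCDM is therefore at least

$$\frac{\sigma L}{800s^2}\ge\frac{\sigma\ln^4L}{800L}>B.$$

## 6. Applications

We first check that (1.1) covers the usual perturbation of a cost vector.

**Example 3:** *Block-angular linear programs*

Let $A_i\ne0$ be integral and let $X_i$ be an integral polytope. Suppose that the linear cost vector of block $i$ receives independent noise $\mathcal N(0,\sigma^2I_{n_i})$. Put $\sigma_i=\sigma/\|A_i\|$.

The matrix $\sigma^2I-\sigma_i^2A_i^TA_i$ is positive semidefinite. The noise can therefore be written as $A_i^T\xi_i$ plus an independent Gaussian vector. Condition on the latter and absorb it into $f_i$. This changes neither $W_i$ nor $\delta=1$.

Theorem 1(b) applies with $\eta=\min\{\rho,R\}$ and

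$$\lambda\le\frac{100\rho}\sigma\,(N+1)\max_i\big(\|A_i\|W_i\big).$$

With probability at least $1-\beta$, the conclusions of Theorems 2 and 4 hold with $K$ from (3.4) and $\epsilon=0$.

**Example 4:** *Multicommodity flows*

Consider a network with $m$ arcs and capacities $0\le b_r\le L$. Blocks $2,\dots,L$ are commodities with unit demand. For each of them, $X_i\subset[0,1]^m$ is its flow polytope, $A_i=I$ and $\sigma_i=\sigma>0$. The function $f_i$ is linear, with coefficients at most $C$ in absolute value. Block 1 is the slack vector $0\le x_1\le b$, with $A_1=I$, $f_1=0$ and $\sigma_1=0$. Here $N=L-1$.

Choose $\rho=\sigma/L$. Every multiplier with $\|\pi\|_\infty\le C$ is admissible for $R=C+\sigma$. Flow polytopes are integral, so $\delta=1$. For the commodities $W_i\le0.4m$, whence $\lambda\le1+40m$. With $\eta=\rho$ and

$$\ell=\ln\frac{mL(1+C/\sigma)}\beta,$$

Theorem 1(b) gives $K=O(m\ell)$ with defect $0$.

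By Markov's inequality, $\sum_i\|\xi_i\|_1\le Lm\sigma/\beta$ with probability at least $1-\beta$. On this event $g_0\le Lm(3C+2\sigma/\beta)$ for every starting point. Since $\Delta\le1$, Theorems 2 and 4 lead to the following conclusion.

*With probability at least $1-2\beta$, for all $\|\pi\|_\infty\le C$ and all starting points, DQA with $\tau=1/K$ converges. After $O(m^2\ell^3)$ iterations its error is at most $\bar B=Km\sigma/L=O(m^2\ell\sigma/L)$.*

The small penalty does not transfer a factor $L$ to the outer iterations. Suppose that (1.1) is feasible, with optimal value $\hat F$, and that the $k$th inner problem is solved to accuracy $\bar B$ by $x^k$. The augmented Lagrangian at $x^k$ is then at most $\hat F+\bar B$. With $\pi^{k+1}=\pi^k+\rho(b-Ax^k)$, this can be rewritten, for every $\pi$, as

$$F(x^k)-\hat F+\langle\pi,b-Ax^k\rangle\le\bar B+\frac{\|\pi-\pi^k\|^2-\|\pi-\pi^{k+1}\|^2}{2\rho}.$$

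For the average $\bar x$ of $x^0,\dots,x^{k-1}$ we obtain

$$\frac1L\Big(F(\bar x)-\hat F+\langle\pi,b-A\bar x\rangle\Big)\le\frac{\|\pi-\pi^0\|^2}{2\sigma k}+\frac{\bar B}L.$$

Thus the bound per commodity contains no factor that grows with $L$. Taking for $\pi$ an optimal multiplier $\hat\pi$ also gives $\|\pi^k-\hat\pi\|^2\le\|\pi^0-\hat\pi\|^2+2\rho k\bar B$. As long as the multipliers satisfy $\|\pi^k\|_\infty\le C$, one event covers all the inner problems.

Our bounds improve on the worst case when $N$ is much larger than both $\lambda$ and $h$. They add nothing for scenario decomposition with $N=1$, which is the favorable case in [12]. Theorem 3 shows that the stepsize has the right order on the family (4.4). We do not claim that the Gaussian width is the best measure of a multidimensional block, or that the factor $K^2$ in the iteration count is optimal.
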